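\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\prox}{\operatorname{prox}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{Sum first, square later: A short convergence proof for multi-step proximal point methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a one-page proof of the convergence rates of Huang and Sun for multi-step proximal point methods. It treats exact and approximate steps together, and controls the memory of the method by one triangle inequality in $\ell^2$. The sublinear rate is false as originally printed, and we show by examples which corrections are needed. For exact steps, our proof gives the $O(1/k)$ rate at every point of the originally claimed parameter range where that rate is true. This goes beyond the range in Huang and Sun's later version of the theorem.
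\end{abstract}

\section{Introduction}
Let $f:\mathbb R^m\to\mathbb R$ be differentiable and bounded below. To solve
\[
\min_{x\in\mathbb R^m} f(x),
\]
Huang and Sun \cite{HS22} apply a proximal step to a combination of the last $\tau$ iterates. Given a step size $\alpha>0$, real weights with $\xi_1+\dots+\xi_\tau=1$, and starting points $x_0,\dots,x_{\tau-1}$, their method is
\begin{equation}\label{eq:main}
y_n=\sum_{i=1}^{\tau}\xi_i\,x_{n-1-\tau+i},\qquad p_n\in\prox_{\alpha f}(y_n),\qquad x_n\approx p_n\qquad(n\ge\tau).
\end{equation}
It includes the proximal point method ($\tau=1$) and the backward differentiation formulas (BDF) for gradient flow. Their main result is a linear rate for strongly convex $f$, together with an $O(1/k)$ rate for the squared gradient when $f$ is convex or weakly convex. It is stated for exact steps in \cite[Theorem 3]{HS22} and for approximate steps in \cite[Theorem 4]{HS22}.

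We ask two questions. First, how much work does the memory add to the one-step analysis? Second, for which weights and step sizes does the $O(1/k)$ rate hold?

The answer to the first is one inequality. The displacement $y_n-x_{n-1}$ is a fixed linear combination of earlier increments. Its $\ell^2$ norm along the trajectory is therefore at most a constant $\sigma$ times that of the increments. For the second, the same inequality shows that, with exact steps on a $\mu$-convex function, it suffices to have $\sigma<1/2$ or $\alpha|\mu|<2(1-\sigma)$. For two-step methods with $\sigma<1$, this condition is also necessary.

\subsection{Related Work}

\paragraph{Proximal point method} The one-step ingredients are classical. Lemma \ref{lem:three} is the three-point inequality (see, e.g., \cite{CT}). The contraction of the proximal map under strong convexity, and the use of relative errors, go back to Rockafellar \cite{Roc}. Our proof of the linear rate is this contraction followed by an induction, and is only a shortening of the argument in \cite{HS22}.

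\paragraph{Multi-step methods} The closest work is Huang and Sun's later version \cite{HS25}. Its Theorem 5.6 restores a factor of $2$ that is missing in \cite{HS22}, and roughly halves the permitted step size. We begin with the same telescoped descent inequality. Huang and Sun bound the memory term at each iteration by two applications of Cauchy--Schwarz, rearrange the resulting multiple sums, and make a separate computation for approximate steps. Inequality \eqref{eq:memory} below replaces these steps.

Liang, Fadili and Peyr\'e \cite{LFP} write the memory in terms of increments, as we do, and build a multi-step Lyapunov function using Young's inequality with free parameters; see also \cite{JM}. They allow a forward step, and obtain convergence of the iterates under the Kurdyka--\L ojasiewicz property. For \eqref{eq:main} with exact steps, their condition forces $\sigma<1/2$.

\paragraph{Stability of discretized flows} Lyapunov functions for BDF schemes can also be built from quadratic forms; see Pierre \cite{Pie} and the references there. For BDF3, Pierre's tailored form allows larger steps than our general bound does. Our oscillating example adapts the one in \cite[Section 3.5]{Pie}. A threshold of the same shape as $2(1-\sigma)/|\mu|$ is familiar from heavy-ball methods \cite{iPiano}. Estimating a recursion through the $\ell^2$ norms of whole signals is the small-gain idea from control theory \cite{Zam}.

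\subsection{Contributions}
\begin{itemize}
\item We prove the exact and approximate rates by one argument, with no sequence lemma, Lyapunov function or parameter to tune.
\item We determine exactly where, in the range claimed in \cite[Theorem 3]{HS22}, the $O(1/k)$ rate holds. It holds throughout that range when $\tau\ne2$.
\item We give counterexamples to the parts of the printed sublinear bounds that we change.
\end{itemize}

\section{Preliminary}
\subsection{Function conditions}
\begin{definition}
For $\mu\in\mathbb R$, a differentiable function $f$ is \emph{$\mu$-convex} if
\[
f(z)\ge f(x)+\langle\nabla f(x),z-x\rangle+\tfrac{\mu}{2}\|z-x\|^2\qquad\text{for all }x,z.
\]
It is \emph{$L$-smooth} if $\nabla f$ is $L$-Lipschitz.
\end{definition}

Throughout, $f$ is $\mu$-convex and bounded below. When $\mu>0$, its minimizer is $x^*$. We write $t_+=\max(t,0)$ and
\[
\kappa=(1+\alpha\mu)_+ .
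\]
The set $\prox_{\alpha f}(y)$ consists of the minimizers of $\phi(z)=\alpha f(z)+\frac12\|z-y\|^2$. It is nonempty because $\phi$ is continuous and coercive. Any element may be used in \eqref{eq:main}.

\begin{lemma}\label{lem:three}
If $p\in\prox_{\alpha f}(y)$, then $y-p=\alpha\nabla f(p)$ and, for every $z$,
\[
\|y-p\|^2+\kappa\|p-z\|^2-\|y-z\|^2\le2\alpha\,\bigl(f(z)-f(p)\bigr).
\]
\end{lemma}
\begin{proof}
Minimality gives $\nabla\phi(p)=0$ and $\phi(z)\ge\phi(p)$. Since $\phi$ is $(1+\alpha\mu)$-convex, also $\phi(z)\ge\phi(p)+\frac{1+\alpha\mu}{2}\|z-p\|^2$. Take the better of the two bounds.
\end{proof}

\subsection{Weights and constants}
We measure the weights by
\[
\Lambda=\sum_{i=1}^{\tau}|\xi_i|,\qquad \sigma=\sum_{j=1}^{\tau-1}|w_j|,\quad\text{where } w_j=\xi_1+\dots+\xi_j .
\]
Nonnegative weights have $\Lambda=1$. In place of $\sigma$, Huang and Sun use\footnote{The last theorem in the appendix of \cite{HS22} prints $\tau-1-i$ for $\tau-i$, but its proof reuses the estimate obtained with the $\delta$ shown here.}
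\[
\delta=(\tau-1)\sum_{j=1}^{\tau-1}\sum_{i=1}^{j}(\tau-i)\xi_i^2=(\tau-1)\sum_{i=1}^{\tau-1}(\tau-i)^2\xi_i^2 .
\]
Since $\sigma\le\sum_{i<\tau}(\tau-i)|\xi_i|$, Cauchy--Schwarz gives $\sigma^2\le\delta$. We keep their constants
\[
C_0=\max_{0\le n<\tau}\|x_n-x^*\|,\qquad C_1=f(x_\tau)-\inf f,\qquad C_2=2\sum_{n=1}^{\tau}\|x_n-x_{n-1}\|^2 .
\]

\section{Analysis over smooth problems}
\subsection{Convergence results}
We start with exact steps.

\begin{theorem}\label{th:exact}
Suppose that $x_n=p_n$ in \eqref{eq:main}.
\begin{itemize}
\item If $\mu>0$ and $\rho:=\Lambda/(1+\alpha\mu)\le1$, then
\begin{equation}\label{eq:linear}
\|x_n-x^*\|\le C_0\,\rho^{\lfloor n/\tau\rfloor}\qquad(n\ge0).
\end{equation}
\item If $\mu\le0$, and either $\sigma<1/2$ or $\alpha|\mu|<2(1-\sigma)$, then for all $k\ge1$,
\begin{equation}\label{eq:rate}
\min_{0\le s\le k}\|\nabla f(x_{s+\tau+1})\|^2\le\frac1c\left(\frac{2C_1}{\alpha k}+\frac{\sigma^2C_2}{\alpha^2k}\right),
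\qquad c=1-\frac{(\sigma^2-\kappa)_+}{(1-\sigma)^2}>0 .
\end{equation}
\item If $\mu=0$ and $\sigma<1$, then \eqref{eq:rate} holds with $c=1$ for every $\alpha>0$.
\end{itemize}
\end{theorem}
\begin{proof}
This is Theorem \ref{th:approx} below with $\gamma=0$. The hypothesis of the second item says that $2\sigma<1+\kappa$. This gives $\sigma<1$, and it rearranges to $\sigma^2-\kappa<(1-\sigma)^2$.
\end{proof}

For approximate steps we use the error model of \cite[Assumption 1]{HS22}.

\begin{assumption}[$\gamma$-contractive]\label{as:gamma}
For all $n\ge\tau$, $\ \|x_n-p_n\|\le\gamma\|y_n-p_n\|$.
\end{assumption}

\begin{theorem}\label{th:approx}
Suppose that Assumption \ref{as:gamma} holds with $\eta:=\gamma\Lambda<1$, and put $\lambda=\sigma^2/(1-\eta)$.
\begin{itemize}
\item If $\mu>0$ and $\rho:=\Lambda\bigl(\gamma+\frac1{1+\alpha\mu}\bigr)\le1$, then \eqref{eq:linear} holds.
\item If $\mu\le0$, $\sigma<1$ and $c:=1-\eta-(\lambda-\kappa)_+\bigl(\frac{1+\eta}{1-\sigma}\bigr)^2>0$, then for all $k\ge1$,
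\begin{equation}\label{eq:rate2}
\min_{0\le s\le k}\|\nabla f(p_{s+\tau+1})\|^2\le\frac1c\left(\frac{2C_1}{\alpha k}+\frac{\lambda C_2}{\alpha^2k}\right).
\end{equation}
If $f$ is also $L$-smooth, the same bound times $(1+\gamma\alpha L)^2$ holds with $x_{s+\tau+1}$ in place of $p_{s+\tau+1}$.
\item If $\mu=0$ and $\lambda<1$, then \eqref{eq:rate2} holds with $c=1-\eta$ for every $\alpha>0$.
\end{itemize}
\end{theorem}
\begin{proof}
See Appendix \ref{app:proof}.
\end{proof}

\subsection{Comparison with the original statements}

\paragraph{Linear rates} The linear rates in \cite[Theorems 3 and 4]{HS22} are proved there for nonnegative weights, with factors $\frac1{1+\alpha\mu}$ and $\gamma+\frac{1+\gamma}{1+\alpha\mu}$. We recover the first and improve the second. (The condition on $\alpha$ in their Theorem 4 is printed in the wrong direction. Their appendix has the intended one, which makes the second factor less than $1$.) We also recover the factor $\Lambda/(1+\alpha\mu)$ that their appendix gives for signed weights.

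\paragraph{Sublinear rates} For $\mu\le0$, the bound claimed in \cite{HS22} is
\begin{equation}\label{eq:printed}
\min_{0\le s\le k}\|\nabla f(x_{s+\tau+1})\|^2\le\frac{C_1}{\alpha k}+\frac{\delta C_2}{\alpha^2k},
\end{equation}
in the following ranges for exact and approximate steps respectively:
\begin{gather}
\alpha|\mu|<2-2(\tau-1)\delta,\tag{R1}\label{R1}\\
\xi_i\ge0,\qquad(\tau-1)\delta<\tfrac12,\qquad\alpha|\mu|<\min\{2-2(\tau-1)\delta-16\gamma^2,\ 1\}.\tag{R2}\label{R2}
\end{gather}
The sign condition in \eqref{R2} comes from their appendix, where the proof also uses $L$-smoothness. The derivation of \eqref{eq:printed} drops the factor $2$ in the polarization identity, and Section \ref{sec:examples} shows that both the constant and the ranges are affected.

The later version \cite[Theorem 5.6]{HS25} assumes $\delta<1$ and $\alpha|\mu|\le1-\delta$. In that range $\sigma^2\le\kappa$, so our proof ends early, at \eqref{eq:key}. It yields the bound $2C_1/(\alpha k)+\delta C_2/(2\alpha^2k)$, the same expression as in \cite{HS25}. The rest of our proof reaches the original ranges.

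\begin{corollary}\label{cor:exact}
Suppose that $\mu\le0$, the steps are exact, and \eqref{R1} holds. Then \eqref{eq:rate} holds unless
\begin{equation}\label{eq:bad}
\tau=2,\qquad|\xi_1|\ge\tfrac12,\qquad\text{and}\qquad\alpha|\mu|\ge2(1-|\xi_1|).
\end{equation}
For all parameters satisfying \eqref{R1} and \eqref{eq:bad}, there are a function $f$ and a run of the method along which $\|\nabla f(x_n)\|$ is a positive constant.
\end{corollary}
\begin{proof}
Theorem \ref{th:exact} applies if $\sigma<1/2$, which includes $\tau=1$. If $\sigma\ge1/2$ and $\tau\ge3$, then $(\tau-1)\delta\ge2\sigma^2\ge\sigma$, so \eqref{R1} gives $\alpha|\mu|<2(1-\sigma)$. If $\tau=2$, then $\sigma=|\xi_1|=\sqrt\delta<1$, and \eqref{eq:bad} is the negation of the hypothesis for \eqref{eq:rate}. The first example below proves the last claim.
\end{proof}

\begin{corollary}\label{cor:approx}
Suppose that $\mu\le0$, and that Assumption \ref{as:gamma} and \eqref{R2} hold. If $\tau\ne2$ or $\mu=0$, then the left side of \eqref{eq:rate2} is at most an absolute constant times the right side of \eqref{eq:printed}.
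\end{corollary}
\begin{proof}
See Appendix \ref{app:range}.
\end{proof}

Theorem \ref{th:exact} also applies outside \eqref{R1}. BDF2 has $\sigma=1/3$, so every step size is allowed. BDF3 has $\sigma=9/11$, so $\alpha|\mu|<4/11$ suffices, although its $\delta=194/121$ is excluded by \eqref{R1} and by \cite[Theorem 5.6]{HS25}.

\subsection{Why the corrections are needed}\label{sec:examples}
We take $\alpha=1$; other step sizes follow by rescaling $f$. In each example the proximal objective is convex, so $p\in\prox_f(y)$ exactly when $y-p=\nabla f(p)$.

\paragraph{Example: No convergence.} Let $\tau=2$, $\frac12\le\sigma<1$ and $\theta=2(1-\sigma)$. The two functions below are bounded below and $\mu$-convex for every $\mu\le-\theta$.

For $\xi=(\sigma,1-\sigma)$, take the $\theta$-smooth function and the sequence
\[
f(x)=-\tfrac\theta2x^2+\theta(|x|-1)_+^2,\qquad x_n=(-1)^n .
\]
Then $y_n-x_n=-\theta x_n=f'(x_n)$, so this is an exact run with $|f'(x_n)|=\theta$. The choice $\sigma=\theta=|\mu|=2/3$ has $\delta=4/9$. It satisfies \eqref{R1}, and also \eqref{R2} for $\gamma<1/6$.

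For $\xi=(-\sigma,1+\sigma)$, take $x_n=n$, so that $y_n-x_n=-\theta/2$. For integers $j\ge0$, put $t_j=2^{-j-1}$. Let $f'$ be continuous, equal to $-\theta/2$ at each $j$, linear on $[j,j+t_j]$, and of slope $-\theta$ on $[j+t_j,j+1]$. Then $f(j+1)-f(j)=-\theta t_j/2$ is summable, so $f$ is bounded on $[0,\infty)$. Continue $f$ to the left with $f''=-\theta$ on a long interval and $f''=\theta$ beyond it, so that $f$ attains its minimum. This is an exact run with $|f'(x_n)|=\theta/2$.

\paragraph{Example: The factor 2.} Let $\xi=(\sigma,1-\sigma)$ with $0<\sigma<1$, and take the convex function $f(x)=x+\frac12\min(x,0)^2$. For fixed $k$, the points $x_n=(k+3-n)/(1+\sigma)$, $0\le n\le k+3$, form an exact run with $f'(x_n)=1$. Here $C_1=\frac{k+1}{1+\sigma}+\frac12$ and $C_2\le4$. As $k\to\infty$, the right side of \eqref{eq:printed} tends to $1/(1+\sigma)$, while the left side equals $1$. Letting $\sigma\to1$ shows that the coefficient $2$ in \eqref{eq:rate} cannot be lowered.

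\paragraph{Example: Gradients at approximate iterates.} Let $\tau=1$, $\gamma>0$ and $f(a,b)=\frac12(a^2+Mb^2)$ with $M>0$. Take $x_0=(2,0)$, $x_1=p_1=(1,0)$, and $x_n=p_n+(0,\gamma\|y_n-p_n\|)$ for $n\ge2$. For these $n$, the first coordinate of $x_n$ is $2^{1-n}$ and the second is at least $\gamma2^{1-n}$. Hence $\|\nabla f(x_n)\|\ge M\gamma2^{1-n}$, while $C_1=1/2$ and $\delta=0$. Since $M$ is arbitrary, a bound at the approximate iterates must involve the smoothness of $f$, as it does in Theorem \ref{th:approx}.

\section{Conclusion and Future Work}
The rates for multi-step proximal point methods follow from the one-step inequalities once the memory is estimated along the whole trajectory. Two questions are not settled here. For $\tau=2$, $\gamma>0$ and $\mu<0$, the range \eqref{R2} contains counterexamples, and our condition $c>0$ is only sufficient; we have not found the exact boundary. Also, $\sigma$ ignores cancellation among the $w_j$. BDF4, which has $\sigma=39/25$, lies outside both our sublinear bound and \eqref{R1}, and it would be useful to cover it by an equally short argument.

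\appendix
\section{CONVERGENCE PROOFS}\label{app:proof}
We prove Theorem \ref{th:approx}. Write $u_n=y_n-p_n=\alpha\nabla f(p_n)$ and $r_n=x_n-p_n$, so that $\|r_n\|\le\gamma\|u_n\|$.

\begin{proof}[Proof of the linear rate]
Strong convexity gives $\langle u_n,p_n-x^*\rangle\ge\alpha\mu\|p_n-x^*\|^2$. Take the inner product of $y_n-x^*=u_n+(p_n-x^*)$ with each of its two summands. This gives $\|u_n\|\le\|y_n-x^*\|$ and $(1+\alpha\mu)\|p_n-x^*\|\le\|y_n-x^*\|$. Hence
\[
\|x_n-x^*\|\le\Bigl(\gamma+\frac1{1+\alpha\mu}\Bigr)\|y_n-x^*\|\le\rho\max_{n-\tau\le j<n}\|x_j-x^*\|,
\]
and \eqref{eq:linear} follows by induction on $n$.
\end{proof}

\begin{proof}[Proof of the sublinear rate]
Only the steps $n>\tau$ are used, so we reset $p_n=x_n$ and $r_n=0$ for $n\le\tau$. Put
\[
d_n=p_n-p_{n-1},\qquad e_n=y_n-p_{n-1}=u_n+d_n .
\]
Let $U^2,D^2,E^2$ be the sums of $\|u_n\|^2,\|d_n\|^2,\|e_n\|^2$ over $\tau<n\le N:=k+\tau+1$, and let $B^2=\sum_{n=1}^\tau\|d_n\|^2=C_2/2$. The left side of \eqref{eq:rate2} is at most $U^2/(\alpha^2k)$, so it suffices to show that $cU^2\le2\alpha C_1+2\lambda B^2$.

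Summing Lemma \ref{lem:three} with $(y,p,z)=(y_n,p_n,p_{n-1})$ gives
\begin{equation}\label{eq:descent}
U^2+\kappa D^2-E^2\le2\alpha C_1 .
\end{equation}
Since the weights sum to $1$, summation by parts gives
\begin{equation}\label{eq:parts}
e_n=-\sum_{j=1}^{\tau-1}w_j\,d_{n-\tau+j}+\sum_{i=1}^{\tau}\xi_i\,r_{n-1-\tau+i}.
\end{equation}
Over $\tau<n\le N$, each shifted copy of $d$ here has $\ell^2$ norm at most $\sqrt{D^2+B^2}$, and each shifted copy of $r$ has $\ell^2$ norm at most $\gamma U$. By the triangle inequality,
\begin{equation}\label{eq:memory}
E\le\sigma\sqrt{D^2+B^2}+\eta U .
\end{equation}
Convexity of the square gives $(ta+b)^2\le ta^2+b^2/(1-t)$ for $0\le t<1$. With $t=\eta$, we get $E^2\le\eta U^2+\lambda(D^2+B^2)$, and \eqref{eq:descent} becomes
\begin{equation}\label{eq:key}
(1-\eta)U^2\le2\alpha C_1+\lambda B^2+(\lambda-\kappa)D^2 .
\end{equation}
If $\lambda\le\kappa$, we are done. This includes the third item of the theorem, where $\kappa=1$.

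If $\lambda>\kappa$, use $D\le E+U\le\sigma\sqrt{D^2+B^2}+(1+\eta)U$. Squaring with $t=\sigma$ and rearranging,
\begin{equation}\label{eq:D}
D^2\le\Bigl(\frac{1+\eta}{1-\sigma}\Bigr)^2U^2+\frac{\sigma}{1-\sigma}B^2 .
\end{equation}
Substituting in \eqref{eq:key} gives $cU^2\le2\alpha C_1+\lambda B^2+\frac{(\lambda-\kappa)\sigma}{1-\sigma}B^2$. Now $\lambda-\kappa$ is at most $\lambda$, and it is at most $(1-\sigma)^2$ because $c>0$. It is therefore at most $\sqrt\lambda\,(1-\sigma)$. Since $\sigma\le\sqrt\lambda$, the last term is at most $\lambda B^2$, as required.

Finally, if $f$ is $L$-smooth, then $\|\nabla f(x_n)\|\le\|\nabla f(p_n)\|+L\|r_n\|\le(1+\gamma\alpha L)\|\nabla f(p_n)\|$.
\end{proof}

\begin{remark}
For convex $f$ and nonnegative weights, one may instead take $z=\sum_i\xi_ip_{n-1-\tau+i}$ in Lemma \ref{lem:three}. The vectors $y_n-z$ then have $\ell^2$ norm at most $\gamma U$, and Jensen's inequality gives $(1-\gamma^2)U^2\le2\alpha\sum_{n=1}^\tau(f(x_n)-\inf f)$. So in this case an $O(1/k)$ rate holds for all $\alpha>0$ and $\gamma<1$, with no condition on $\sigma$.
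\end{remark}

\section{THE ORIGINAL RANGE FOR APPROXIMATE STEPS}\label{app:range}
This appendix only checks the numerical range \eqref{R2}. Theorems \ref{th:exact} and \ref{th:approx} do not depend on it.

\begin{proof}[Proof of Corollary \ref{cor:approx}]
Under \eqref{R2} we have $\eta=\gamma<0.36$ and $\sigma^2\le\lambda\le2\delta<1$. Inequalities \eqref{eq:key} and \eqref{eq:D} hold, as they did not use $c>0$. If $\lambda\le\kappa$, then \eqref{eq:key} proves the claim; this covers $\tau=1$ and $\mu=0$. So let $\tau\ge3$ and $\lambda>\kappa$. We first show that
\begin{equation}\label{eq:D2}
D^2\le2.95\,\bigl((1+\gamma)^2U^2+3B^2\bigr).
\end{equation}
For $\tau\ge4$ this follows from \eqref{eq:D}, since $\sigma<1/\sqrt6<0.417$ and $0.583^{-2}<2.95$.

For $\tau=3$ we have $\sigma<1/2$ and $4\xi_1^2+\xi_2^2<1/8$, so $\frac54\xi_1+\xi_2<\sqrt{89/512}<0.417$ by Cauchy--Schwarz. Set $d_n=0$ outside $1\le n\le N$, and define
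\[
a_j=\sum_n\langle d_n,d_{n-j}\rangle,\qquad v_n=d_n+(\xi_1+\xi_2)d_{n-1}+\xi_1d_{n-2},\qquad V^2=\sum_{n=1}^N\|v_n\|^2 .
\]
For $3<n\le N$, \eqref{eq:parts} reads $v_n=-u_n+\sum_i\xi_ir_{n-4+i}$. Hence $V^2\le(1+\gamma)^2U^2+(1+\sigma)^2B^2$. Next, $|a_j|\le a_0$ and $3a_0+4a_1+2a_2=\sum_n\|d_n+d_{n-1}+d_{n-2}\|^2\ge0$, so $a_1+a_2\ge-\frac54a_0$. Therefore
\[
V\sqrt{a_0}\ge\sum_n\langle v_n,d_n\rangle=a_0+\xi_1(a_1+a_2)+\xi_2a_1\ge0.583\,a_0 .
\]
Since $D^2\le a_0$, this proves \eqref{eq:D2}.

By \eqref{R2}, $\kappa>4\sigma^2+16\gamma^2-1$, so $4(1-\gamma)(\lambda-\kappa)\le4\sigma^2-\kappa<1-16\gamma^2$. Also
\[
3(1-16\gamma^2)(1+\gamma)^2\le3+6\gamma-45\gamma^2=4(1-\gamma)^2-(1-7\gamma)^2 .
\]
Together these give $3(1+\gamma)^2(\lambda-\kappa)\le1-\gamma$. Substituting \eqref{eq:D2} in \eqref{eq:key} now yields $\frac{1-\gamma}{60}U^2\le2\alpha C_1+10\lambda B^2$, and so $U^2\le1000\,(\alpha C_1+\delta C_2)$. Divide by $\alpha^2k$.
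\end{proof}

\end{document}
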